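\documentclass{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\claimend}{\hfill $\diamond$ \medskip}
\newcommand{\eps}{\varepsilon}
\newcommand{\val}{\operatorname{val}}

\title{Approximating Deletions in $(a,d)$-Cluster Editing:\\ Polylogarithmic Lower and Upper Bounds in $a/d$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A graph is {\em $(a,d)$-editable} if it becomes a disjoint union of cliques after adding at most $a$ edges and deleting at most $d$ edges at each vertex. Gutin and Yeo (2022) showed that $(1,1)$-editable graphs can be recognized in polynomial time. We prove that, unless ${\sf P}={\sf NP}$, their theorem does not extend to all $a$ even if the algorithm may exceed both budgets by arbitrary constant factors. For every $k\ge 1$ and $0<\eps\le 1/2$ there is a constant $a=(k/\eps)^{O(k^2)}$ such that it is {\sf NP}-hard to distinguish $(a,1)$-editable graphs on $n$ vertices from graphs that are not even $((1-\eps)n,k)$-editable. More generally, fix $a$ and $d\ge 1$ with $x=a/d$ large, and consider the least factor by which a polynomial-time algorithm must exceed $d$ if it respects $a$. We show that this factor is (i) $\Omega(\sqrt{\log x/\log\log x})$ unless ${\sf P}={\sf NP}$, and (ii) $O(\min\{\log a,\log^4 x\})$.
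\end{abstract}

\section{Introduction}

A {\em cluster graph} is a graph whose components are cliques. In $(a,d)$-{\sc Cluster Editing}, due to Abu-Khzam \cite{AK}, the integers $a,d\ge 0$ are fixed, and each vertex of the input graph has a budget of at most $a$ edge additions and a budget of at most $d$ edge deletions. The question is whether a cluster graph can be reached within these budgets. We call a graph {\em $(a,d)$-editable} if the answer is positive when every vertex has the full budgets $a$ and $d$.

The problem is easy when $d=0$ or $(a,d)=(0,1)$. It is {\sf NP}-complete when $d\ge 2$ \cite{KU}, and when $d=1$ and $a\ge 2$ \cite{AK}. Gutin and Yeo \cite{GY} settled the last case by giving a polynomial-time algorithm for $a=d=1$. Hence an extension of their theorem to larger budgets has to be approximate: given an $(a,d)$-editable graph, it should find a cluster graph using somewhat more than $a$ additions and $d$ deletions per vertex.

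Two neighbouring problems suggest that constant factors might suffice. If additions and deletions share one budget at each vertex, then there is a constant-factor approximation \cite{PM}; Cao, Roche and Su \cite{CRS} obtained the factor 3. If the fixed bound on deletions applies to each cluster instead of each vertex, then Lokshtanov and Marx \cite{LM} solve the problem exactly in polynomial time, for every $a$. For separate vertex budgets, however, both \cite{CRS} and the reduction rules of \cite{AK} only give $O(a+d)$ deletions per vertex, which is far from $O(d)$ when $a$ is much larger than $d$. We know of no better algorithm, and of no earlier result that excludes constant factors. (Cut problems with a bound at each vertex were studied in \cite{CGS}, where the ratio is $O(\sqrt n)$.)

In this paper we show that constant factors do not suffice, and that the right dependence on $a/d$ is polylogarithmic. The work has two parts.
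\begin{description}
\item[Part 1] Fix integers $k,d\ge 1$, a real $0<\eps\le 1/2$ and an integer $a\ge d\,(k/\eps)^{Ck^2}$, where $C$ is an absolute constant. Then it is {\sf NP}-hard to distinguish $(a,d)$-editable graphs on $n$ vertices from graphs that are not $((1-\eps)n,kd)$-editable (Theorem \ref{thm:hard}).
\item[Part 2] Fix $a\ge 0$ and $d\ge 1$. In polynomial time, an $(a,d)$-editable graph can be edited into a cluster graph with at most $a$ additions and $O(d\min\{\log(a+2),\log^4(a/d+2)\})$ deletions per vertex (Theorem \ref{thm:alg}).
\end{description}

Every graph is $(n-1,0)$-editable, so the number of additions allowed in Part 1 is essentially as large as possible. For $d=1$, the two kinds of graphs in Part 1 look very different. Those of the first kind fall into components of constant size when a suitable matching is deleted. Those of the second kind keep a component with more than $(1-\eps)n$ vertices after the edges of any subgraph of maximum degree $k$ are deleted.

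Part 1 is a chain of three reductions. Section \ref{sec:scheme} states them and derives the lower bound, while their proofs are postponed to Section \ref{sec:proofs}. Part 2 is in Section \ref{sec:alg}, and Section \ref{sec:disc} describes the gap that remains.

\medskip

We will use the following terminology and notation. Given a partition of $V(G)$, a vertex {\em loses} those of its neighbours that lie in other parts. An {\em $(a,d)$-partition} is a partition in which every vertex loses at most $d$ neighbours and is non-adjacent to at most $a$ other vertices of its own part. Thus $G$ is $(a,d)$-editable exactly when it has an $(a,d)$-partition, and induced subgraphs inherit this property. We write $N(v)$ and $N[v]$ for the open and closed neighbourhoods of $v$, and $X\triangle Y$ for the symmetric difference of two sets. Constants hidden by $O(\cdot)$ and $\Omega(\cdot)$ are absolute. The degree of a polynomial running time may depend on the fixed parameters.

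\section{Scheme of the reductions}\label{sec:scheme}

A {\em constraint graph} consists of a regular bipartite multigraph $H$, a finite alphabet $\Sigma$ and, for each edge $e=uv$ with $u$ on the left, a non-empty set $\Omega_e\subseteq\Sigma\times\Sigma$ of {\em allowed} pairs. A labelling $\alpha:V(H)\to\Sigma$ {\em satisfies} $e$ if $(\alpha(u),\alpha(v))\in\Omega_e$. Let $\val(H)$ be the largest fraction of edges satisfied by a labelling. The first reduction combines standard results.

\begin{lemma}\label{lem:lc}
There is a constant $c_0\ge 1$ such that, for every fixed $0<\gamma\le 1/2$, a 3-CNF formula can be transformed in polynomial time into a constraint graph $H$ with the following properties.
\begin{description}
\item[(a)] The degree of $H$ and $|\Sigma|^2$ are at most $\gamma^{-c_0}$, and $|V(H)|\ge 1/\gamma$.
\item[(b)] If the formula is satisfiable then $\val(H)=1$, and otherwise $\val(H)\le\gamma$.
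\item[(c)] For every $\beta\ge0$, deleting at most a $\beta$ fraction of the edges of $H$ leaves a component with at least $(1-c_0\beta)|V(H)|$ vertices.
\end{description}
\end{lemma}

A {\em star system} over $H$ consists of nodes and stars. The vertices of $H$ are nodes, called {\em terminals}, and every other node {\em belongs} to one edge of $H$. A {\em star} consists of a node, its {\em centre}, and a list of other nodes, its {\em leaves}. Leaves are counted with multiplicity. The system is {\em $M$-bounded} if every node occurs at most $M$ times in stars, and at most $M$ nodes belong to the edges at any one terminal.

A colouring of the nodes, with any number of colours, is {\em $k$-good} if in every star at most $k$ leaves differ in colour from the centre. It is {\em local} if the terminals have distinct colours and every other node has the colour of an end of its edge. The second reduction is the main step.

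\begin{lemma}\label{lem:stars}
Fix integers $k\ge 1$ and $R\ge 2$. Given a constraint graph $H$ whose degree and $|\Sigma|^2$ are at most $R$, we can construct in polynomial time an $(R+1)^{7k^2}$-bounded star system over $H$ with the following properties.
\begin{description}
\item[(a)] If $\val(H)=1$, then there is a local $1$-good colouring.
\item[(b)] In every $k$-good colouring, the fraction of edges of $H$ whose ends differ in colour is at most $k^4\val(H)$.
\end{description}
\end{lemma}

The third reduction replaces nodes by cliques.

\begin{lemma}\label{lem:graph}
Fix integers $k,d\ge 1$ and $M\ge 2k+1$, fix $0<\eps\le 1/2$, and let $W=dM^2\lceil 4/\eps\rceil$. Given an $M$-bounded star system with $h>2/\eps$ terminals, we can construct in polynomial time a graph $G$, of order $n$ say, with the following properties.
\begin{description}
\item[(a)] If there is a local $1$-good colouring, then $V(G)$ has a partition into parts of size at most $2W$ in which every vertex loses at most $d$ neighbours.
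\item[(b)] If every $k$-good colouring gives one colour to at least $(1-\eps/4)h$ terminals, then $G$ is not $((1-\eps)n,kd)$-editable.
\end{description}
\end{lemma}

Together the three lemmas give our main theorem.

\begin{theorem}\label{thm:hard}
There is a constant $C$ with the following property. Fix integers $k,d\ge 1$, a real $0<\eps\le 1/2$ and an integer $a\ge d\,(k/\eps)^{Ck^2}$. Given a graph $G$ on $n$ vertices, it is {\sf NP}-hard to distinguish between the following cases.
\begin{description}
\item[(i)] $G$ has an $(a,d)$-partition, and even one in which all parts have at most $a$ vertices.
\item[(ii)] $G$ is not $((1-\eps)n,kd)$-editable.
\end{description}
\end{theorem}
\begin{proof}
Apply Lemmas \ref{lem:lc}, \ref{lem:stars} and \ref{lem:graph} in turn to a 3-CNF formula, with
\[
\gamma=\frac{\eps}{4c_0k^4},\qquad R=\lceil\gamma^{-c_0}\rceil,\qquad M=(R+1)^{7k^2}.
\]
Note that $h\ge 1/\gamma>2/\eps$. Since $k/\eps\ge 2$, we have $R=(k/\eps)^{O(1)}$, and so $2W\le a$ if $C$ is large enough. Hence a satisfiable formula leads to Case (i).

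Suppose that the formula is unsatisfiable, and consider a $k$-good colouring. The edges of $H$ whose ends differ in colour form a fraction of at most $k^4\gamma=\eps/(4c_0)$. By Lemma \ref{lem:lc}(c), at least $(1-\eps/4)h$ terminals have the same colour. Thus we are in Case (ii).
\end{proof}

\section{Polynomial-time algorithms with a polylogarithmic factor}\label{sec:alg}

Throughout this section, $a\ge 0$ and $d\ge 1$ are fixed and $s=2(a+d)$. A set $S\subseteq V(G)$ has {\em width} at most $b$ if every vertex of $G$ is incident with at most $b$ edges between $S$ and $V(G)\setminus S$. A non-empty set is {\em admissible} if it has width at most $d$ and each of its vertices is non-adjacent to at most $a$ other vertices of the set. All parts of an $(a,d)$-partition are admissible. As in \cite{AK}, large clusters are forced.

\begin{lemma}\label{lem:large}
An admissible set $S$ with $|S|>s$ is a part of every $(a,d)$-partition.
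\end{lemma}
\begin{proof}
Let $v\in S$ and let $P$ be the part containing $v$. At most $a$ vertices of $S$ are outside $N[v]$, and at most $d$ vertices of $N[v]$ are outside $P$. So $|S\cap P|>a+d$. A vertex lying in exactly one of $S$ and $P$ would therefore have more than $d$ neighbours in $S\cap P$. This is impossible, as the set that does not contain it has width at most $d$.
\end{proof}

A {\em fractional partition} of $G$ gives a weight $z_S\ge 0$ to each set $S$ of size at most $s$ and width at most $d$, so that $\sum_{S\ni v}z_S=1$ for every vertex $v$. This is an analogue of the cluster LP of \cite{CCL}. Define a pseudometric on $V(G)$ by
\[
\delta(u,v)=\frac12\sum_{|S\cap\{u,v\}|=1}z_S\quad (u\ne v),\qquad \delta(v,v)=0,
\]
and let $B(v,r)=\{u:\delta(u,v)\le r\}$. The sets containing $v$ but not $u$ have total weight $\delta(u,v)$, and so do the sets containing $u$ but not $v$. Summing over the sets that contain $v$, we get
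\begin{equation}\label{eq:basic}
\sum_{u\in N(v)}\delta(u,v)\le d\qquad\mbox{and}\qquad\sum_{u\in V(G)}(1-\delta(u,v))\le s.
\end{equation}
In particular, $|B(v,1/2)|\le 2s$.

We will round a fractional partition in two ways. Both use the following case of the deterministic Local Lemma of Moser and Tardos \cite[Theorem 1.4]{MT}. Consider independent random variables with domains of constant size, and {\em bad} events that each depend on a constant number of them. Suppose that, for a constant $\Delta$, each bad event shares variables with at most $\Delta$ bad events (itself included) and has probability at most $1/(4\Delta)$. Then an outcome avoiding all bad events can be found in polynomial time.

\begin{lemma}\label{lem:log}
Given a fractional partition of $G$, we can find in polynomial time a partition of $V(G)$ into parts of size at most $s$ in which every vertex loses $O(d\log s)$ neighbours.
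\end{lemma}
\begin{proof}
Let $b_v(S)=|N(v)\cap S|/d$ if $v\notin S$, and $b_v(S)=0$ otherwise. Then $0\le b_v(S)\le 1$, and $\sum_S b_v(S)z_S\le 1$ by (\ref{eq:basic}). Form a matrix with a column for each set $S$ and two rows for each vertex $v$. The first row indicates whether $v\in S$, and the second has entries $b_v(S)$. Every column has sum at most $2s$.

We round the vector $4sz$ by the method of Beck and Fiala \cite{BF}. Call a row {\em active} if its entries in the columns of the currently non-integral coordinates sum to more than $2s$. While there are non-integral coordinates, they outnumber the active rows. So we can move them, preserving the value of every active row, until one more becomes an integer. After a row becomes inactive, its value changes by at most $2s$ in total. The final vector describes a multiset $\cal M$ of sets such that every vertex $v$ lies in between $2s$ and $6s$ members and $\sum_{S\in\cal M}b_v(S)\le 6s$.

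Let $\ell=\lceil 2\ln s\rceil+2$ and keep each member of $\cal M$ independently with probability $\min\{1,\ell/s\}$. The bad event for $v$ is that no kept member contains $v$, or that the sum $X$ of $b_v(S)$ over the kept members exceeds $13\ell$. Since $\mathbb E[e^X]\le e^{6(e-1)\ell}$, its probability is at most $2e^{-2\ell}\le 1/(24s^4)$. The event depends on at most $6s+6sd\le 6s^2$ members, and each member affects at most $s+sd\le s^2$ events. So the Local Lemma applies with $\Delta=6s^4$.

Order the kept members and assign each vertex to the first one that contains it. If $v$ is assigned to $S$, then a neighbour lost by $v$ lies outside $S$ or in a kept member that does not contain $v$. Hence $v$ loses at most $d+13\ell d$ neighbours.
\end{proof}

To obtain a factor that depends only on $a/d$, put
\[
\rho=s/d\ge 2,\qquad \ell=\lceil 3\log_2\rho\rceil+6,\qquad \eta=\frac1{32\ell},\qquad t=\lceil 8\eta^{-2}\ln(4\rho)\rceil .
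\]
We first show that every small ball is close to a set of small width.

\begin{lemma}\label{lem:ball}
Given a fractional partition, a vertex $c$ and $0\le r\le 1/4$, we can find in polynomial time a set $T$ of width at most $(t+1)d$ with $B(c,r)\subseteq T\subseteq B(c,r+\eta)$.
\end{lemma}
\begin{proof}
Sample $t$ sets containing $c$ independently, with probabilities $z_S$. Let $f(u)$ be the fraction of samples that miss $u$, so that $\mathbb E[f(u)]=\delta(c,u)$, and let $T_0=\{u:f(u)\le r+\eta/2\}$. Call $u$ {\em faulty} if either $\delta(c,u)\le r+\eta/4$ and $u\notin T_0$, or $\delta(c,u)\ge r+3\eta/4$ and $u\in T_0$.

By Hoeffding's inequality, each vertex is faulty with probability at most $\theta=e^{-t\eta^2/8}\le 1/(4\rho)$. We need a better bound when $q=1-\delta(c,u)<1/2$. In this case a faulty $u$ lies in at least $2t/3$ samples. If $X$ is the number of samples containing $u$, then
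\[
\Pr[X\ge 2t/3]\le\frac{3}{2t}\,\mathbb E\big[X\cdot{\bf 1}_{X\ge 2t/3}\big]
=\frac{3q}{2}\Pr\big[{\rm Bin}(t-1,q)\ge 2t/3-1\big]\le\frac{3q}2\,e^{-(t-1)/32}\le 2q\theta,
\]
where we used $2t/3-1\ge 5(t-1)/8$. By (\ref{eq:basic}), the expected number of faulty vertices is at most $2s\theta+2s\theta\le d$. As $t$ is a constant, exhaustive search finds samples with at most $d$ faulty vertices.

Let $T=(T_0\cup B(c,r))\cap B(c,r+\eta)$. All vertices of $T\triangle T_0$ are faulty. Fix a vertex $v$, and let $u$ be a non-faulty neighbour of $v$ such that $T$ contains exactly one of $u$ and $v$. It suffices to show that there are at most $td$ such $u$.

If $v\notin T\triangle T_0$, then $f(u)\ne f(v)$, so some sample separates $u$ from $v$. This happens for at most $td$ neighbours. If $v\in T\setminus T_0$, then $\delta(c,v)\le r$ and $\delta(c,u)>r+\eta/4$. If $v\in T_0\setminus T$, then $\delta(c,v)>r+\eta$ and $\delta(c,u)<r+3\eta/4$. In the last two cases $\delta(u,v)>\eta/4$, which by (\ref{eq:basic}) holds for at most $4d/\eta\le td$ neighbours.
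\end{proof}

The next proof uses geometrically distributed radii, as in \cite{LS}, and combines them with the Local Lemma, as in \cite{GKL}.

\begin{lemma}\label{lem:ratio}
Given a fractional partition of $G$, we can find in polynomial time a partition of $V(G)$ into parts of size at most $2s$ in which every vertex loses $O(d\log^4\rho)$ neighbours.
\end{lemma}
\begin{proof}
Call a vertex {\em heavy} if its degree is at least $2d/\eta$. By (\ref{eq:basic}), every vertex $v$ has at most $d/\eta$ neighbours outside $B(v,\eta)$, so $|B(v,\eta)|\ge d$ when $v$ is heavy. Let $Q$ be a maximal set of heavy vertices with pairwise distances greater than $2\eta$, and fix an order of $Q$. The balls $B(c,\eta)$ with $c\in Q$ are disjoint. Therefore at most $2s/d=2\rho$ members of $Q$ lie within distance $3/8$ of any given vertex.

Choose independent positive integers $g_c$, $c\in Q$, with $\Pr[g_c\ge j]=2^{1-j}$, and let $r_c=8\eta\min\{g_c,\ell\}\le 1/4$. For $c,p\in Q$, say that $c$ {\em touches} $p$ if $\delta(c,p)\le r_c+4\eta$, and that $c$ {\em covers} $p$ if $\delta(c,p)\le r_c-4\eta$. Every $p$ covers itself. The bad event for $p$ is that at least $\ell$ members of $Q$ that touch $p$ precede the first one that covers $p$.

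This event depends only on the at most $2\rho$ radii $r_c$ with $\delta(c,p)\le 3/8$. Suppose for a moment that these radii were $8\eta g_c$. Conditional on which of these vertices $c$ touch $p$, each of those that do would cover $p$ independently with probability at least $1/2$. The event would then have probability at most $2^{-\ell}$. Since $\Pr[g_c>\ell]=2^{-\ell}$, its true probability is at most $(2\rho+1)2^{-\ell}\le 1/(16\rho^2)$. By the Local Lemma with $\Delta=4\rho^2$, we can find radii that avoid all bad events.

Let $T_c$ be the set given by Lemma \ref{lem:ball} for $c$ and $r_c$. Then $|T_c|\le 2s$. Assign each vertex to the first $T_c$ containing it, and make each unassigned vertex a part by itself.

A vertex that is not heavy loses fewer than $2d/\eta$ neighbours. Let $v$ be heavy and choose $p\in Q$ with $\delta(v,p)\le 2\eta$. Then $T_c$ contains $B(v,\eta)$ if $c$ covers $p$, and $T_c$ is disjoint from $B(v,\eta)$ if $c$ does not touch $p$. Suppose that $v$ loses a neighbour $u\in B(v,\eta)$. The first $T_c$ that meets $\{u,v\}$ contains exactly one of them. So $c$ touches $p$ and precedes every vertex that covers $p$. There are fewer than $\ell$ such $c$. Hence $v$ loses at most $d/\eta+\ell(t+1)d=O(d\log^4\rho)$ neighbours.
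\end{proof}

\begin{theorem}\label{thm:alg}
For fixed $a\ge 0$ and $d\ge 1$, a deterministic polynomial-time algorithm finds an $(a,Kd)$-partition of every $(a,d)$-editable graph, where $K=O(\min\{\log(a+2),\log^4(a/d+2)\})$.
\end{theorem}
\begin{proof}
An admissible set containing $v$ differs from $N[v]$ in at most $a+d$ vertices, so we can list all admissible sets. Set aside those with more than $s$ vertices, and let $G'$ be the graph induced by the other vertices. By Lemma \ref{lem:large}, the sets put aside are parts of an $(a,d)$-partition of $G$ whose remaining parts have size at most $s$. Thus $G'$ has a fractional partition, and we find one by linear programming.

Apply Lemmas \ref{lem:log} and \ref{lem:ratio} to $G'$ and take the better result. Each of its parts has at most $2s$ vertices and induces an $(a,d)$-editable graph. Replace each part by an $(a,d)$-partition of that graph, found by exhaustive search. Finally restore the sets put aside. Each of the last two steps increases the loss of a vertex by at most $d$.

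We obtain an $(a,Kd)$-partition with $K=O(\min\{\log s,\log^4\rho\})$. If $a\le d$ then $\rho\le 4$, and if $a>d$ then $s\le 4a$. The stated bound follows.
\end{proof}

Let $\kappa(a,d)$ be the least positive integer $k$ for which some polynomial-time algorithm finds an $(a,kd)$-partition of every $(a,d)$-editable graph.

\begin{corollary}\label{cor:kappa}
Assume that ${\sf P}\ne{\sf NP}$, and let $x=a/d$ exceed a suitable absolute constant. Then
\[
\Omega\left(\sqrt{\frac{\log x}{\log\log x}}\right)\le\kappa(a,d)\le O\big(\min\{\log a,\log^4x\}\big).
\]
\end{corollary}
\begin{proof}
The upper bound is Theorem \ref{thm:alg}. Let $k$ be the largest integer with $(2k)^{Ck^2}\le x$, so that $k=\Omega(\sqrt{\log x/\log\log x})$. If $\kappa(a,d)\le k$, then running the algorithm and checking its output decides the problem of Theorem \ref{thm:hard} with $\eps=1/2$ for all $n\ge 2a$. Smaller graphs are handled by exhaustive search.
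\end{proof}

\section{The three reductions}\label{sec:proofs}

We now prove the lemmas of Section \ref{sec:scheme}. The first proof uses three known results.
\begin{itemize}
\item For some constant $\xi>0$, every 3-CNF formula can be transformed in polynomial time into one in which each clause has three distinct variables and each variable occurs in exactly five clauses. Satisfiability is preserved, and if the original formula is unsatisfiable, then every assignment falsifies at least a $\xi$ fraction of the new clauses \cite{Feige}.
\item For some constants $D$ and $\lambda_0<1$ and every $m$, one can construct in time polynomial in $m$ a $D$-regular multigraph on $m$ vertices in which all eigenvalues but one have absolute value at most $\lambda_0D$ (see \cite[Chapter 21]{AB}).
\item If a two-prover one-round game has value at most $1-\xi'$ and eight possible answers for each prover, then its $j$-fold parallel repetition has value at most $\zeta^j$, where $\zeta<1$ depends only on $\xi'>0$ \cite{Raz}.
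\end{itemize}
Adding an expander with trivial constraints is a device from \cite{Dinur}.

\begin{proof}[\bf Proof of Lemma \ref{lem:lc}]
Let the formula have the above form and $m$ clauses. Put three copies of each clause on the left and five copies of each variable on the right, so each side has $3m$ vertices. The alphabet is $\{0,1\}^3$. If a variable occurs in a clause, then a pair $(\sigma,\tau)$ is allowed between their copies when $\sigma$ is a satisfying assignment of the clause and gives the variable the first bit of $\tau$. If the variable does not occur in the clause, then all pairs are allowed.

Join each copy of a clause to all copies of its variables. This gives a 15-regular graph. If the formula is unsatisfiable, then every labelling violates at least a $\xi/3$ fraction of these edges, as one sees by choosing one copy of each clause and each variable at random.

Add the edges of the bipartite double cover of the expander on $3m$ vertices, and call the result $H_0$. Then $\val(H_0)=1$ if the formula is satisfiable, and $\val(H_0)\le 1-5\xi/(15+D)$ otherwise. The biadjacency matrix of $H_0$, divided by $15+D$, is a doubly stochastic matrix $A$ with second singular value at most $\lambda=(15+\lambda_0D)/(15+D)<1$.

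Let $H$ be the $j$-fold repetition of $H_0$. Its left vertices, right vertices, edges and labels are $j$-tuples of those of $H_0$, and a pair of labels is allowed when it is allowed in each coordinate. For a suitable $j=O(\log(1/\gamma))$ we obtain (a) and (b).

The normalized biadjacency matrix of $H$ is $A^{\otimes j}$, whose second singular value is again at most $\lambda$. So if $H$ has $h$ vertices and degree $b$, then at least $(1-\lambda)b|U|(h-|U|)/h$ edges leave any vertex set $U$. Delete at most $\beta bh/2$ edges, and let $h'$ be the order of the largest remaining component. Summing over all components gives $\beta bh\ge(1-\lambda)b(h-h')$. Hence (c) holds if $c_0\ge 1/(1-\lambda)$.
\end{proof}

The nodes in the next proof form a small fragment of the long code \cite{BGS}. Claim A adapts Nisan's bound on certificate size in terms of block sensitivity \cite{Nisan}. Claim B uses the rule by which a function of low sensitivity is recovered from a small Hamming ball \cite{GNSTW}. We slide this ball along a few chains, which keeps the number of nodes on an edge at $R^{O(k^2)}$ rather than $2^R$.

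\begin{proof}[\bf Proof of Lemma \ref{lem:stars}]
Let $e=uv$ be an edge of $H$ with $u$ on the left. Write $\omega(u)$ and $\omega(v)$ for the two labels of a pair $\omega\in\Omega_e$. For each $L\subseteq\Sigma$ with $|L|\le k^2$, let
\[
Y_{e,L}=\{\omega\in\Omega_e:\omega(v)\in L\},
\]
and fix a chain of sets from $\emptyset$ to $\Omega_e$ that adds one element at a time and passes through $Y_{e,L}$. Let ${\cal F}_e$ consist of all subsets of $\Omega_e$ that differ in at most $k+1$ elements from a member of one of these chains.

There is a node $[e,X]$ for each $X\in{\cal F}_e$. We identify $[e,\emptyset]$ with the terminal $u$ and $[e,\Omega_e]$ with the terminal $v$. The other nodes $[e,X]$ belong to $e$.

The {\em deviation} of $(e,X)$ at $u$ is $X$, and its deviation at $v$ is $\Omega_e\setminus X$. For an end $w$ of $e$, we call $(e,X)$ a {\em probe} at $w$ if its deviation at $w$ has between $1$ and $k$ elements. The {\em trace} of the probe is the set of labels $\omega(w)$ with $\omega$ in this deviation. There are two kinds of stars.
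\begin{description}
\item[Edge stars:] For each $e$ and $X\in{\cal F}_e$, there is a star with centre $[e,X]$. Its leaves are the nodes $[e,X']$ with $X'\in{\cal F}_e$ and $|X\triangle X'|=1$.
\item[Terminal stars:] For each terminal $w$ and each set of $k+1$ probes at $w$ with pairwise disjoint traces, there is a star with centre $w$. Its leaves are the nodes of these probes. The probes may lie on different edges.
\end{description}

We have $|{\cal F}_e|\le(R+1)^{k^2}(R+1)(R+1)^{k+1}$, so at most $(R+1)^{5k^2}$ nodes belong to the edges at a terminal. There are at most $(R+1)^{k+1}$ probes at a terminal, and hence at most $(R+1)^{(k+1)^2}$ terminal stars centred there. A node occurs at most $R(R+1)$ times in edge stars. It occurs in terminal stars with at most $R+1$ different centres, and at most $k+1$ times in each. So the system is $(R+1)^{7k^2}$-bounded, and it can be built in polynomial time.

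To prove (a), let $\alpha$ satisfy all edges, and put $\omega_e=(\alpha(u),\alpha(v))$ for $e=uv$. Give the terminals distinct colours. Give $[e,X]$ the colour of $v$ if $\omega_e\in X$, and the colour of $u$ otherwise. This agrees with the identifications and is a local colouring. In the edge star of $(e,X)$, only the leaf $[e,X\triangle\{\omega_e\}]$ can differ from the centre. A leaf of a terminal star can differ from its centre $w$ only if the trace of its probe contains $\alpha(w)$, and this holds for at most one leaf. So the colouring is $1$-good.

To prove (b), fix a $k$-good colouring.

\medskip

{\bf Claim A:} {\em For every terminal $w$ there is a set $L_w\subseteq\Sigma$ with $1\le|L_w|\le k^2$ such that the node of every probe at $w$ whose trace avoids $L_w$ has the colour of $w$.}

\medskip

{\bf Proof of Claim A:} Consider the probes at $w$ whose nodes differ in colour from $w$. If there are none, let $L_w$ be any singleton. Otherwise choose a maximal family of them with pairwise disjoint traces, and let $L_w$ be the union of these traces. The family has at most $k$ members, since $k+1$ members would form a terminal star in which every leaf differs from the centre. So $|L_w|\le k^2$. By maximality, $L_w$ meets the trace of every probe under consideration.\claimend

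{\bf Claim B:} {\em If $e=uv$ and $\Omega_e\cap(L_u\times L_v)=\emptyset$, then $u$ and $v$ have the same colour.}

\medskip

{\bf Proof of Claim B:} Let $Y=Y_{e,L_v}$, and let $\emptyset=X_0\subset X_1\subset\dots\subset X_m=\Omega_e$ be the chain chosen for $L_v$, with $X_j=Y$. By the assumption and the definition of $Y$,
\begin{equation}\label{eq:sep}
\omega(u)\notin L_u\ \mbox{ for }\omega\in Y,\qquad\qquad\omega(v)\notin L_v\ \mbox{ for }\omega\in\Omega_e\setminus Y.
\end{equation}

We prove by induction on $i=0,\dots,j$ that $[e,X_i\cup Z]$ has the colour of $u$ for all $Z\subseteq Y\setminus X_i$ with $|Z|\le k$. For $i=0$, the node is $u$ itself or, by (\ref{eq:sep}), the node of a probe at $u$ whose trace avoids $L_u$. So Claim A applies.

Suppose that the statement holds for some $i<j$, and let $Z\subseteq Y\setminus X_i$ have $k+1$ elements. Then $X_i\cup Z\in{\cal F}_e$. Its edge star has $k+1$ leaves with the colour of $u$, obtained by removing one element of $Z$. As the colouring is $k$-good, the centre $[e,X_i\cup Z]$ has the colour of $u$ as well. So the statement for $i$ extends to all $Z$ with $|Z|\le k+1$. This contains the statement for $i+1$, since $X_{i+1}\setminus X_i$ is a single element of $Y$.

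Taking $i=j$ shows that $[e,Y]$ has the colour of $u$. Now use the same induction downwards, for $i=m,\dots,j$, on the nodes $[e,X_i\setminus Z]$ with $Z\subseteq X_i\setminus Y$ and $|Z|\le k$. For $i=m$, these nodes have the colour of $v$ by Claim A and the second half of (\ref{eq:sep}). In the step, the $k+1$ leaves are obtained by putting back one element of $Z$. It follows that $[e,Y]$ also has the colour of $v$.\claimend

Choose $\alpha(w)$ uniformly from $L_w$, independently for all terminals $w$. By Claim B, each edge whose ends differ in colour is satisfied with probability at least $k^{-4}$. The expected fraction of satisfied edges is at most $\val(H)$, and (b) follows.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{lem:graph}]
Replace each terminal by a clique on $W$ vertices and each other node by a clique on $dM$ vertices. For each star, choose one vertex in the clique of the centre and $d$ vertices in the clique of each leaf, and join the first vertex to all the others. Since a node occurs at most $M$ times in stars, we can do this without choosing any vertex twice. This defines $G$. The cliques of the non-terminal nodes have at most $h\,dM^2\le\eps hW/4$ vertices in total, so
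\[
hW\le n\le(1+\eps/4)hW.
\]

To prove (a), let each part be the union of the cliques of one colour in a local $1$-good colouring. A part has at most $W+dM^2\le 2W$ vertices. A vertex chosen for a centre loses at most $d$ neighbours, a vertex chosen for a leaf loses at most one, and the other vertices lose none.

To prove (b), consider a partition of $V(G)$ in which every vertex loses at most $kd$ neighbours. Each of our cliques has at least $2kd+1$ vertices. If one were split, a vertex in its smallest piece would lose more than $kd$ neighbours. So we can colour each node by the part containing its clique. This colouring is $k$-good, because every leaf that differs from its centre costs the vertex chosen for that centre $d$ neighbours.

By the assumption, some part $P$ contains the cliques of at least $(1-\eps/4)h$ terminals. Hence $|P|\ge(1-\eps/4)hW\ge(1-\eps/2)n$. As $W>dM$, each of these cliques has a vertex that was never chosen, and such a vertex has degree $W-1$. Also $W\le n/h<\eps n/2$. So this vertex is non-adjacent to $|P|-W>(1-\eps)n$ other vertices of $P$.
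\end{proof}

\section{Discussion}\label{sec:disc}

Assume that ${\sf P}\ne{\sf NP}$. By Corollary \ref{cor:kappa}, the factor $\kappa(a,d)$ is bounded on a set of pairs $(a,d)$ with $d\ge 1$ exactly when $a/d$ is bounded on that set. By Theorem \ref{thm:hard}, this remains true if the algorithm may add $(1-\eps)n$ edges at each vertex, for any fixed $0<\eps\le1/2$. So separate budgets behave differently from a shared budget, which always admits a constant factor.

We have not determined the exponent of the logarithm. For $d=1$, the factor lies between $\Omega(\sqrt{\log a/\log\log a})$ and $O(\log a)$. The square root arises because a terminal star consists of $k+1$ probes of size up to $k$, and the sets $L_w$ have size up to $k^2$. We do not know whether it can be removed. Finally, Theorem \ref{thm:hard} needs $a$ to be a large constant. It leaves open the least $a$ for which two deletions per vertex no longer suffice to handle $(a,1)$-editable graphs in polynomial time.

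\end{document}
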